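# Optimizing the Drift in First Arrival Position Channels: Sphere Packing, Minimal Cuts and Incompressible Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first arrival position (FAP) channel, a message selects the release point of one diffusing molecule, and an absorbing receiver observes where, but not when, it arrives. We maximize the capacity over all message-independent drift fields that obey a speed limit, as the Péclet number Pe grows. For steady drift in $d+1$ dimensions, a bounded smooth transmitter body, and a receiver body with compact smooth boundary, the optimum is

$$d\log(\mathrm{Pe}/\log\mathrm{Pe})+\log(\delta_dS)+o(1)\quad\text{nats}.$$

Here $\delta_d$ is the center density of the densest sphere packing of $\mathbb R^d$, and $S$ is the least area of a surface separating the two bodies. For parallel planes under a fixed second-moment constraint, we obtain an expansion of the same precision. Its pre-log $d$ is twice that of uniform vertical drift. In this planar model we also treat incompressible flows. Steady ones improve on vertical drift by at most a bounded number of nats. Time-dependent ones, synchronized with the release, have optimal pre-log $(d+1)/2$ when $d\ge2$.

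## I. Introduction

Diffusion erases the information stored in the position of a molecule. A designer of a molecular communication link can resist this loss by moving the molecule with a flow or an applied force. Unlike most noise laws, the noise of such a link is therefore partly a matter of choice. This paper asks how much positional information the best choice can deliver.

### A. Background on FAP Channels

FAP channels were introduced in [2], [3]. Lee, Lo, Wu and Hsieh [1] expressed the arrival law through the generator of the diffusion, for general drifts and receiver shapes. They also bounded the capacity of the vertically-drifted FAP (VDFAP) channel, in which a uniform drift points from a transmitter plane to a receiver plane.

That channel is now well understood. Its kernel is known in every dimension [4], and its high-power capacity has been expanded to fourth order [5]. The support of its optimal input under a radial cost is described in [6]. All of these results fix a uniform drift. Field design is studied in [7], which optimizes the time waveform of a field applied along the link. We know of no earlier result on the largest FAP capacity over spatially varying drifts.

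### B. Main Results of this Work

Let $v$ be the speed limit, $D$ the diffusion coefficient and $\lambda$ the size of the link, and put $\mathrm{Pe}=v\lambda/D$. The *pre-log* is the limit of capacity divided by $\log\mathrm{Pe}$.

- **General shapes:** For smooth bodies with compact boundaries, Theorem 1 gives the best capacity over steady drifts up to $o(1)$. The geometry enters only through a minimal cut. The optimum is attained asymptotically by guiding molecules along densely packed lanes, with no coding across molecules.
- **Parallel planes:** Theorem 2 gives the same precision in the model of [1].
- **Steady incompressible flows:** In that model, Theorem 3 shows that VDFAP is optimal among these flows up to a bounded gap.
- **Time-dependent incompressible flows:** In that model, with $d\ge2$, Theorem 4 shows that the best pre-log rises to $(d+1)/2$. The flow transfers positional noise into the unobserved arrival time.

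**Table I.** Optimal pre-log for parallel planes in $\mathbb R^{d+1}$.

| Drift of bounded speed | Steady | Time-dependent |
|---|---|---|
| Incompressible | $d/2$ | $(d+1)/2$ for $d\ge2$ |
| Arbitrary | $d$ | $d$ |

Several ideas come from other fields. The lane width is set by the usual exponential law for escape from a well [8]. We use continuous max-flow min-cut duality [9], whose interpretation by threads of bounded density appears in [10]. We also use disk sliding as in [11] and the mimicking principle of Krylov and Gyöngy [12], [13].

The estimate behind Theorem 3 follows the slicing method developed in [14], [15], which [15] traces to Kontovourkis and to Frehse and Růžička. The flow in Theorem 4 is inspired by emittance exchange in particle beams [16] and by dynamical systems that manipulate digits [17].

### C. Organization of this Paper

Section II describes the model. Section III constructs lanes, and Section IV determines the capacity under the best steady drift. Section V treats incompressible flows, and Section VI concludes. Two longer proofs are given in the appendices.

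## II. System Model

### A. Physical Model

We measure length in units of $\lambda$ and time in units of $\lambda/v$, and write $\kappa=1/\mathrm{Pe}$. A molecule in $\mathbb R^{d+1}$, $d\ge1$, follows

$$\mathrm dX_t=b(X_t,t)\,\mathrm dt+\sqrt{2\kappa}\,\mathrm d\mathbf B_t,\qquad |b|\le1, \tag{1}$$

where $\mathbf B_t$ is a standard Brownian motion and $b$ is Borel. The generator is $L=\kappa\Delta+b\cdot\nabla$. The drift is *steady* if it does not depend on $t$. It is *incompressible* if $\nabla\cdot b=0$ on $\mathbb R^{d+1}$ in the sense of distributions. It may depend on Pe, but not on the message.

### B. Communication Model

In each channel use, a transparent transmitter releases one molecule at time $0$ from a point $X$. The receiver is a closed set $F$. The output $Y$ is the first point at which the molecule meets $F$, or the symbol $\infty$ if there is none. We write $W_x$ for the law of $Y$ given $X=x$. The capacity, in nats, is $C(b)=\sup I(X;Y)$ over the admissible inputs. We consider two settings.

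**General model.** The input lies in a compact set $K$. The sets $K$ and $F$ are disjoint, and each is the closure of a nonempty open set with compact smooth boundary. Thus $F$ may be a body in free space or an enclosing wall. The *minimal cut* is

$$S=S(K,F)=\inf\{|\partial E|:\ K\subset E,\ \overline E\cap F=\emptyset\},$$

where $E$ ranges over open sets with compact smooth boundary and $|\partial E|$ is surface area. The isoperimetric inequality gives $S>0$.

**Planar model.** As in [1], the receiver is $F=\mathbb R^d\times(-\infty,0]$. The molecule is released at $(X,1)$, where $X\in\mathbb R^d$ satisfies $\mathbb E|X|^2\le P$.

VDFAP is the planar channel with uniform downward drift of unit speed. Its noise has covariance $2\kappa\,\mathbb I_d$ [1]. Gaussian noise is the worst additive noise for a Gaussian input [18], so

$$C_{\rm VD}\ge\frac d2\log\Big(1+\frac{P\,\mathrm{Pe}}{2d}\Big). \tag{2}$$

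Let $\delta_d$ be the largest number of disjoint unit balls per unit volume of $\mathbb R^d$. Periodic packings approach this value, and $\delta_1=1/2$, $\delta_2=1/(2\sqrt3)$ [19]. The critical lane radius will be

$$r=\kappa\log(1/\kappa).$$

Limits are taken as $\kappa\to0$ with the geometry and $P$ fixed. Constants $c$ never depend on $\kappa$, the drift or the input law.

### C. Standard Estimates

We use the following facts from [20]–[23]. Their constants are uniform because rescaling length and time by $\kappa$ turns (1) into the case $\kappa=1$.

- **(F1)** For steady $b$, the expectation of a bounded function of the first hitting point of a closed set is a $W^{2,p}_{\rm loc}$ solution of $L\phi=0$ off that set, for every $p<\infty$. The maximum principle holds. On smooth bounded open sets, the Dirichlet problem with smooth data has a $W^{2,p}$ solution, to which Itô's formula applies.
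- **(F2)** For $a\ge1$, a nonnegative solution of $L\phi=0$ in $B(x,2a\kappa)$ satisfies $\sup\phi\le c_a\inf\phi$ on $B(x,a\kappa)$.
- **(F3)** For time-dependent $b$, the corresponding expectations $u(s,y)$, for a molecule at $y$ at time $s$, solve $(\partial_s+L)u=0$. A nonnegative solution on $[0,\kappa]\times B(x,\kappa)$ satisfies $u(0,x)\le c\kappa^{-d-2}\int_0^\kappa\int_{B(x,\kappa)}u$.
- **(F4)** For incompressible $b$, the density of $X_t$ is at most $c(\kappa t)^{-(d+1)/2}$. This is Nash's estimate; see also [15, Eq. (1.23)].

**Lemma 1 (Two Information Bounds).**

i) If one measure of mass $M$ dominates $W_x$ for every possible input $x$, then $I(X;Y)\le\log M$.

ii) In the planar model, tile $\mathbb R^d$ by cubes of side $\theta$. If every input confined to one cube has mutual information at most $I_0$, then

$$C(b)\le I_0+\frac d2\log\frac{2\pi e(\sqrt P+\theta\sqrt d)^2}{d\,\theta^2}.$$

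*Proof.* For i), normalize the dominating measure to a probability $\nu$ and use $I(X;Y)\le\mathbb E\,\mathrm{KL}(W_X\|\nu)$.

For ii), let $J$ be the cube containing $X$, so that $I(X;Y)\le H(J)+I_0$. A uniform point of $J$ has differential entropy $H(J)+d\log\theta$ and second moment at most $(\sqrt P+\theta\sqrt d)^2$. Apply the Gaussian maximum-entropy bound. ∎

## III. A Framework for Guiding Molecules along Lanes

### A. Steering along One Curve

Let $\gamma:[0,\ell]\to\mathbb R^{d+1}$ be 1-Lipschitz. Given $0\le\ell_0\le\ell$ and $\kappa<\rho_0\le\rho$, define the *lane*

$$T=\bigcup_{s\le\ell_0}B(\gamma(s),\rho_0)\ \cup\ \bigcup_{s\ge\ell_0}B(\gamma(s),\rho).$$

The narrow initial part is needed only in the planar model.

**Lemma 2 (Steering).** Let $0<\epsilon<1$, and suppose that $B(\gamma(\ell),2\rho)\subset F$. There is a steady drift on $T$, with $|b|\le1$, such that a molecule released at $\gamma(0)$ satisfies

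$$\Pr(Y\notin T)\le c_\epsilon\Big(1+\frac{\ell_0}\kappa\Big)e^{-(1-\epsilon)\rho_0/\kappa}+c_\epsilon\Big(1+\frac\ell\kappa\Big)e^{-(1-\epsilon)\rho/\kappa}. \tag{3}$$

This holds whatever the drift is outside $T$.

*Proof.* We first use a time-dependent control. Until time $2\ell/\epsilon$, put $U_t=X_t-\gamma(\epsilon t/2)$ and apply the drift $\beta_t=-U_t/|U_t|$. Afterwards put $\beta_t=0$.

Let $R(u)=(1+|u|^2/\kappa^2)^{1/2}$ and $V=e^{(1-\epsilon)R}$. By Itô's formula, until time $2\ell/\epsilon$ the drift of $V(U_t)$ is at most

$$\frac{(1-\epsilon)V}\kappa\Big[1-\epsilon+\frac{d+1}R-\Big(1-\frac\epsilon2\Big)\frac{|U_t|}{\kappa R}\Big].$$

The bracket is negative for large $R$, so this is at most $c_\epsilon/\kappa$. Optional stopping gives

$$\Pr\Big(\sup_{t\le t_0}|U_t|\ge a\Big)\le(e+c_\epsilon t_0/\kappa)\,e^{-(1-\epsilon)a/\kappa}.$$

Apply this with $(t_0,a)=(2\ell_0/\epsilon,\rho_0-\kappa)$ and with $(2\ell/\epsilon,\rho-\kappa)$. Outside an event whose probability is bounded as in (3), the molecule stays in a fixed compact set $T'\subset T$ and reaches $B(\gamma(\ell),\rho)$.

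Choose a smooth bounded open set $G$ with

$$T'\setminus B(\gamma(\ell),2\rho)\subset G,\qquad \overline G\subset T\setminus\overline B(\gamma(\ell),\rho).$$

We may assume $\gamma(0)\in G$, since otherwise $Y=\gamma(0)$. Outside the exceptional event, the molecule leaves $G$ at a point of $F$.

We now remove the time dependence. The exit time $\sigma$ from $G$ has finite mean. Define a measure $\mu$ and a field $b$ by

$$\mu(A)=\mathbb E\int_0^\sigma1_A(X_t)\,\mathrm dt,\qquad \int_Ab\,\mathrm d\mu=\mathbb E\int_0^\sigma\beta_t1_A(X_t)\,\mathrm dt.$$

Then $\mu$ is absolutely continuous, and we can take $|b|\le1$ everywhere. For smooth $g$, solve $Lu=0$ in $G$ with this steady drift and $u=g$ on $\partial G$. Itô's formula for the controlled molecule gives

$$\mathbb Eg(X_\sigma)-u(\gamma(0))=\int Lu\,\mathrm d\mu=0.$$

But $u(\gamma(0))$ is also the expectation of $g$ at the exit point under $b$. The two exit laws therefore coincide. An exit at a point of $F$ implies $Y\in\overline G\subset T$. ∎

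### B. Packing Many Curves

The next lemma is a Menger theorem for thick curves. It says that the densest packing of the minimal cut can be connected to both bodies. Its proof is in Appendix A.

**Lemma 3 (Packing of Curves).** Fix $\epsilon>0$ in the general model. For all small $\rho$ there are at least $(1-\epsilon)\delta_dS\rho^{-d}$ curves, at mutual distances at least $2\rho$, that run from $K$ to a compact subset of the interior of $F$. This subset and a bound on the lengths can be chosen independently of $\rho$.

## IV. Capacity under the Best Steady Drift

**Theorem 1 (General Shapes).** In the general model, as $\mathrm{Pe}\to\infty$,

$$\sup_{b\ \rm steady}C(b)=d\log\frac{\mathrm{Pe}}{\log\mathrm{Pe}}+\log(\delta_dS)+o(1).$$

Moreover, under suitable steady drifts a single molecule conveys one of $(1-o(1))\delta_dSr^{-d}$ messages with error probability tending to zero.

### A. Lower Bound on Capacity

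Fix $0<\epsilon<1/3$ and apply Lemma 3 with $\rho=(1+3\epsilon)r$. The $N$ resulting curves have disjoint lanes of radius $\rho_0=\rho$. Install the drift of Lemma 2 in each lane.

Release the molecule at the start of a uniformly chosen lane, and decode by the lane containing $Y$. Since $(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$, the error probability is $O(\kappa^\epsilon)$. Fano's inequality gives

$$C(b)\ge\log N-o(1)\ge\log\frac{(1-\epsilon)\delta_dS}{(1+3\epsilon)^dr^d}-o(1).$$

Letting $\epsilon\to0$ proves the lower bound and the last assertion of Theorem 1.

### B. Upper Bound on Capacity

An arbitrary drift need not form lanes. We show that on some surface surrounding the transmitter, the channel nevertheless behaves as if it did. Taking the infimum over $E$ in the following bound completes the proof of Theorem 1.

**Proposition 1 (Cut Bound).** Let $F$ be any closed receiver. Let $E$ be open with compact smooth boundary, and suppose $\overline E\cap F=\emptyset$. Uniformly over steady drifts and inputs in $E$,

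$$I(X;Y)\le\log\big(\delta_d|\partial E|r^{-d}\big)+o(1).$$

*Proof.* Fix a small $\epsilon<\operatorname{dist}(E,F)/2$. Constants $c$ may depend on $E$ and $\epsilon$. We write $\|\cdot\|$ for total variation distance.

*Step 1: A layer that loses little information.* Let $n=\lfloor\epsilon/(3r)\rfloor$ and

$$\Sigma_i=\{x:\operatorname{dist}(x,E)=3ri\},\qquad1\le i\le n.$$

Let $Z_i$ be the first hitting point of $\Sigma_i$, or $\infty$ if there is none. Let $W_\infty$ be the point mass at $\infty$. The drift is steady, so $X\to Z_1\to\dots\to Z_n\to Y$ is a Markov chain, and $Y$ has law $W_{Z_i}$ given $Z_i$.

By (F2), $W_x\le c\kappa^{-d-1}\int_{B(x,\kappa)}W_y\,\mathrm dy$ on these surfaces. Hence there is a probability measure $\nu$ such that

$$W_x\le M\nu,\qquad M=c\kappa^{-d-1},\qquad x\in\{\infty\}\cup\bigcup_i\Sigma_i. \tag{4}$$

Lemma 1 gives $I(Z_n;Y)\le\log M$. Also

$$I(Z_{i+1};Y)-I(Z_i;Y)=\mathbb E\,\mathrm{KL}(W_{Z_{i+1}}\|W_{Z_i}).$$

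We can therefore fix $i<n$ with

$$\mathbb E\,\mathrm{KL}(W_{Z_{i+1}}\|W_{Z_i})\le\frac{\log M}{n-1}\le c\kappa\log^2(1/\kappa). \tag{5}$$

*Step 2: A Harnack inequality with the sharp exponent.* Suppose $\psi\ge0$ solves $L\psi=0$ in $B(x,3r)$, and $|y-x|\le(1-\epsilon)r$. We claim that, for small $\kappa$,

$$\psi(y)\le c\kappa^{-1+\epsilon^2}\psi(x). \tag{6}$$

Put $w(z)=e^{-(1+\epsilon)|z-y|/\kappa}$. Since $|b|\le1$,

$$Lw\ge\frac{(1+\epsilon)w}\kappa\Big(\epsilon-\frac{d\kappa}{|z-y|}\Big)\ge0\qquad\text{for }|z-y|\ge d\kappa/\epsilon.$$

By (F2), $\psi\ge c^{-1}\psi(y)$ on $B(y,d\kappa/\epsilon)$. The maximum principle on the remaining annulus gives

$$\psi\ge c^{-1}\psi(y)\,(w-\kappa^{1+\epsilon})\quad\text{on }B(y,r).$$

As $w(x)\ge\kappa^{1-\epsilon^2}$, this proves (6).

*Step 3: The channel is almost constant on balls.* For $x\in\Sigma_i$, define

$$\psi_x(y)=\mathbb E_y\|W_{Z_{i+1}}-W_x\|^2,\qquad y\in B(x,3r),$$

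where $\mathbb E_y$ refers to a molecule started at $y$. By (F1), $L\psi_x=0$. Since $W_y=\mathbb E_yW_{Z_{i+1}}$, Jensen's inequality gives $\|W_y-W_x\|^2\le\psi_x(y)$.

Call $x\in\Sigma_i$ *good* if $\psi_x(x)\le\kappa^{1-\epsilon^2/2}$, and *bad* otherwise. By (5), Pinsker's inequality and Markov's inequality,

$$\Pr(Z_i\text{ is bad})\le c\kappa^{\epsilon^2/2}\log^2(1/\kappa). \tag{7}$$

If $x$ and $x'$ are good and $|x-x'|\le2(1-\epsilon)r$, apply (6) to $\psi_x$ and $\psi_{x'}$ at their midpoint. This gives

$$\|W_x-W_{x'}\|\le\eta:=c\kappa^{\epsilon^2/4}. \tag{8}$$

*Step 4: Sphere packing.* Choose a maximal set of good points $x_1,\dots,x_N$ with mutual distances greater than $2(1-\epsilon)r$. The surface $\Sigma_i$ is a $(1+O(\epsilon))$-bi-Lipschitz image of $\partial E$. Divide $\partial E$ into finitely many almost flat pieces with piecewise smooth boundaries. The definition of $\delta_d$ then gives

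$$N\le(1+O(\epsilon)+o(1))\,\delta_d|\partial E|r^{-d}. \tag{9}$$

If $Z_i$ is good, let $J$ be the index of a nearest $x_j$. Otherwise let $J$ record whether $Z_i$ is bad or equals $\infty$. Then

$$I(X;Y)\le I(Z_i;Y)\le\log(N+2)+I(Z_i;Y\mid J).$$

The value $\infty$ contributes nothing to the last term. By (4) and (7), bad points contribute $o(1)$.

For a good point $x$ assigned to $x_j$, write

$$W_x=(W_x\wedge W_{x_j})+(W_x-W_{x_j})_+.$$

The second part has mass at most $\eta$ by (8), and it is dominated by $M\nu$. The log-sum inequality gives

$$\mathrm{KL}\big(W_x\,\big\|\,(1-\eta)W_{x_j}+\eta\nu\big)\le\log\frac1{1-\eta}+\eta\log\frac M\eta=o(1).$$

Thus $I(Z_i;Y\mid J)=o(1)$. Now use (9) and let $\epsilon\to0$. ∎

**Corollary 1 (Convex Bodies for $d=2$).** Let $K$ and $F$ be disjoint smooth compact convex bodies in $\mathbb R^3$, such as ellipsoids. Then

$$\exp\Big(\sup_{b\ \rm steady}C(b)\Big)\sim\frac{\min(|\partial K|,|\partial F|)}{2\sqrt3}\Big(\frac{\mathrm{Pe}}{\log\mathrm{Pe}}\Big)^2.$$

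*Proof.* Every cut encloses one of the bodies. Nearest-point projection is 1-Lipschitz and maps the cut onto the boundary of that body. Nearby parallel surfaces give the reverse inequality, so $S=\min(|\partial K|,|\partial F|)$. ∎

### C. Parallel Planes

**Theorem 2 (Second-Moment Constraint).** In the planar model, for fixed $P>0$,

$$\sup_{b\ \rm steady}C(b)=d\log\frac{\mathrm{Pe}}{\log\mathrm{Pe}}+\frac d2\log\frac{2\pi eP}d+\log(2\delta_d)+o(1).$$

The factor 2 appears because lanes can leave both sides of the transmitter plane.

*Proof.* For the lower bound, fix $0<\epsilon<1/3$. Choose a continuous density $p$, supported in some ball $B(0,R)$, with second moment less than $P$ and differential entropy $h(p)\ge\frac d2\log(2\pi eP/d)-\epsilon$. Put $\rho=(1+3\epsilon)r$ and $\rho_0=\rho/4$. Scale a fixed periodic packing so that its centers are $2\rho$-separated and have density $\Lambda\ge(1-\epsilon)\delta_d\rho^{-d}$.

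Attach two lanes to each center $a\in B(0,R)$. Their narrow parts start at $(a\pm\frac\rho2e_1,1)$, run vertically to height $1\pm2\rho$, and then run horizontally to $(a,1\pm2\rho)$. Write $z$ for height.

- The lower lane continues straight down to $z=-1$.
- The upper lane rises to $z=2$, follows a half circle about the axis $\{x_1=2R,\ z=2\}$, and descends to $z=-1$.

These two lanes are disjoint. To compare different centers, let $\varrho$ be the distance to $\{x_1=2R,\ z\le2\}$. The map $(x,z)\mapsto(2R-\varrho,x_2,\dots,x_d)$ is 1-Lipschitz and sends both lanes into $B(a,\rho)$. Hence all lanes are disjoint. Since $\ell_0=O(r)$, Lemma 2 bounds the error probability by a constant times a positive power of $\kappa$.

Use each of the two lanes at $a$ with probability proportional to $p(a)$. By Riemann sums, this input is admissible for small $\kappa$ and has entropy $h(p)+\log(2\Lambda)+o(1)$. Fano's inequality and $\epsilon\to0$ give the lower bound.

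For the upper bound, enclose a cube of side $\theta$ in the transmitter plane by a smooth surface of area at most $(2+\theta)\theta^d$. By translation invariance, Proposition 1 applies uniformly to all such cubes. Use Lemma 1 ii) with

$$I_0=\log\big((2+\theta)\theta^d\delta_dr^{-d}\big)+o(1).$$

Let $\kappa\to0$ and then $\theta\to0$. ∎

## V. Bounds on the Capacity under Incompressible Flows

### A. Steady Flows

The lanes above pull molecules toward their axes, which a steady incompressible flow cannot do. The following estimate, proved in Appendix B, quantifies this limitation.

**Lemma 4 (Mean-Value Inequality).** Let $b$ be steady and incompressible, and let $\kappa\le1$. Every bounded nonnegative solution of $L\phi=0$ in $B(x_0,1)$ satisfies

$$\phi(x)\le c_d\,\kappa^{-d/2}\int_{B(x_0,1)}\phi\qquad\text{for }|x-x_0|\le1/2.$$

**Theorem 3 (VDFAP Is Optimal up to a Bounded Gap).** In the planar model, let $P>0$ and $\mathrm{Pe}\ge1$. Every steady incompressible drift satisfies

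$$C(b)\le\frac d2\log\big((1+P)\mathrm{Pe}\big)+c_d\le C_{\rm VD}+\frac d2\log\Big(1+\frac1P\Big)+c_d',$$

where the constants depend only on $d$.

*Proof.* Consider a cube of side $d^{-1/2}$ in the transmitter plane, with center $x_0$. Apply Lemma 4 to $\phi(x)=W_x(A)$ for each output event $A$. All output laws from this cube are dominated by the measure $c\kappa^{-d/2}\int_{B(x_0,1)}W_y\,\mathrm dy$. Lemma 1 gives the first inequality, and (2) gives the second. ∎

### B. Time-Dependent Flows

**Theorem 4 (Gain from Time Dependence).** In the planar model, fix $P>0$. For $d\ge2$,

$$\sup_{b\ \rm incompressible}C(b)=\Big(\frac{d+1}2+o(1)\Big)\log\mathrm{Pe}.$$

For every $d\ge1$, we have $C(b)\le\frac{d+1}2\log\mathrm{Pe}+O(1)$ uniformly over incompressible drifts, and $C(b)\le d\log\mathrm{Pe}+O(1)$ uniformly over all drifts.

*Proof of the lower bound.* The flow copies the fine digits of the release position into the height before diffusion destroys them. It then restores each digit shortly before absorption. We may use speeds up to 2, since slowing time by a factor of two only doubles Pe.

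*Step 1: Scales and codebook.* Fix $k\ge1$. For an odd integer $m$, put

$$q=16(2m)^d,\qquad h_j=\tfrac14q^{-j},\qquad w_j=h_km^{-j},\qquad0\le j\le k.$$

Take the largest odd $m$ with $h_k\ge m^2\sqrt\kappa$. Then $m\asymp\kappa^{-1/(2dk+4)}$. Since $d\ge2$, we have $q\ge m^2$, and therefore

$$\sqrt{\kappa h_{j-1}}\le w_j/m,\qquad1\le j\le k. \tag{10}$$

The *level-$j$ cells* are the cubes of side $w_j$ centered on $w_j\mathbb Z^d$. They are nested because $m$ is odd. Let $[x]_j$ be the center of the level-$j$ cell containing $x$, and define the digit $g_j(x)=([x]_j-[x]_{j-1})/w_j$.

Let $\mathcal A=\{a\in\mathbb Z^d:|a|_\infty<m\}$ and $\langle a\rangle=\sum_i(2m)^{i-1}a_i$. This linear map is injective on $\mathcal A$, and

$$h_j|\langle a\rangle|\le h_{j-1}/32,\qquad a\in\mathcal A. \tag{11}$$

The codewords are

$$x=x^0+\sum_{j=1}^kw_j\mu_j,$$

where $x^0\in w_0\mathbb Z^d$ satisfies $|x^0|\le\sqrt P/2$, and each $\mu_j\in\mathbb Z^d$ satisfies $|\mu_j|_\infty\le m/8$. For small $\kappa$ they meet the input constraint. Their number is of order $m^{dk(d+1)}$. Each is at distance at least $w_j/4$ from the boundary of its level-$j$ cell.

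*Step 2: The flow.* Start with uniform downward drift of unit speed. Use the moving height $\zeta=z+t$, so that the molecule starts at $\zeta=1$ and is absorbed when $\zeta=t$. We add two kinds of fields.

*Writing.* For each $1\le j\le k$, add the vertical velocity $4h_j\langle g_j(x)\rangle/h_{j-1}$ during $h_{j-1}/4<t<h_{j-1}/2$. These time intervals are disjoint and end by $t=1/8$. Each field is an incompressible shear of speed at most $1/8$.

*Restoring.* For $1\le j\le k$, a *level-$j$ slab* is a set

$$|\zeta-\zeta^*|<h_{j-1}/2,\qquad\zeta^*=1+\sum_{i<j}h_i\langle a_i\rangle,\quad a_i\in\mathcal A.$$

Each such slab is processed in two stages.

1. During $\zeta^*-3h_{j-1}<t<\zeta^*-2h_{j-1}$, add the vertical velocity $\chi(\zeta)U(x)$, where $U=-h_j\langle g_j\rangle/h_{j-1}$. The smooth cutoff $0\le\chi\le1$ is supported in the slab, equals 1 for $|\zeta-\zeta^*|\le h_{j-1}/4$, and has $|\chi'|\le5/h_{j-1}$. We have $U(x)=\sum_iU_i(x_i)$, where each $U_i$ has period $w_{j-1}$ and mean zero. Add also the horizontal components $-\chi'(\zeta)\int_0^{x_i}U_i$, which make the field incompressible.
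2. During $\zeta^*-2h_{j-1}<t<\zeta^*-h_{j-1}$, add the horizontal velocity $w_ja/h_{j-1}$ on the layer $|\zeta-\zeta^*-h_j\langle a\rangle|<h_j/2$, for each $a\in\mathcal A$. This is again a shear.

The added vertical speed is at most $1/32$. The added horizontal speeds are $O(w_{j-1}/h_{j-1})=o(1)$.

Slabs of the same level are disjoint. By (11), each level-$(j+1)$ slab lies in one level-$j$ slab and is processed after it. Processing begins at $t=1/4$. Thus no two added fields overlap in space-time, and the total speed is at most 2.

*Step 3: A likely event.* Fix a codeword $x$. Let $\xi_t$ be $x$ plus the horizontal part of $\sqrt{2\kappa}\mathbf B_t$. Starting from $\zeta_1=1$, define

$$t_j=\zeta_j-3h_{j-1},\qquad n_j=g_j(\xi_{t_j}),\qquad\zeta_{j+1}=\zeta_j+h_j\langle\mu_j-n_j\rangle.$$

Consider the following events, for all $1\le j\le k$.

- (E1) $|\sqrt{2\kappa}\mathbf B_t|\le w_1/8$ for $t\le2$.
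- (E2) $|\xi_t-x|\le w_j/8$ for $t\le h_{j-1}$.
- (E3) $\xi_t$ stays in the interior of one level-$j$ cell for $t_j\le t\le t_j+4h_{j-1}$.

By (10), (E1) and (E2) hold with probability $1-o(1)$. Also, (E1) implies (E3) for $j=1$.

Let $j\ge2$ and $s=\sqrt{\kappa h_{j-1}}$. The time $t_j$ is known at the stopping time $t_{j-1}$, and $t_j-t_{j-1}\ge h_{j-2}$. Given the past at $t_{j-1}$, each coordinate of $\xi_{t_j}$ is therefore Gaussian with standard deviation at least $ms$. By (10), the cell boundaries have spacing at least $ms$. So $\xi_{t_j}$ is within $\sqrt m\,s$ of a boundary with probability $O(m^{-1/2})$.

The probability of moving as far as $\sqrt m\,s$ in the next $4h_{j-1}$ time units is also $o(1)$. Hence all three events hold with probability $1-o(1)$, uniformly over codewords.

*Step 4: Decoding.* Assume (E1)–(E3). The writing fields add $\sum_jh_j\langle\mu_j\rangle$ to $\zeta$. We claim that at time $t_j$ the horizontal position and the moving height are

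$$\xi_{t_j}+\sum_{i<j}w_i(\mu_i-n_i)\qquad\text{and}\qquad\zeta_j+\sum_{i\ge j}h_i\langle\mu_i\rangle+\sqrt{2\kappa}\,\mathbf B^{z}_{t_j}.$$

This holds for $j=1$. Suppose it holds for $j$. The horizontal shift lies in $w_{j-1}\mathbb Z^d$, so the molecule has the same $j$th digit as $\xi_t$. By (E3), this digit is $n_j$ throughout the first stage. By (11) and (E1), the molecule remains in the region where $\chi=1$.

The first stage therefore changes only its height, by $-h_j\langle n_j\rangle$. The molecule then stays within $h_j/4$ of $\zeta_{j+1}$, so the second stage shifts it horizontally by $w_j(\mu_j-n_j)$. By the nesting of the slabs, no other added field acts on it before $t_{j+1}$, or at any later time if $j=k$. This proves the claim.

Every slab lies above the receiver until its processing ends. The absorption time $\tau$ therefore comes after all $k$ corrections. It satisfies $|\tau-\zeta_j|\le h_{j-1}/2$ for every $j\le k$, so it belongs to all the intervals in (E3). Together with (E1), this gives $[\xi_\tau]_k=x^0+\sum_jw_jn_j$. Consequently,

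$$[Y]_k=[\xi_\tau]_k+\sum_jw_j(\mu_j-n_j)=x.$$

Fano's inequality now yields

$$C(b)\ge(1-o(1))\,dk(d+1)\log m=\Big(\frac{d+1}2\cdot\frac{dk}{dk+2}-o(1)\Big)\log\mathrm{Pe}.$$

Let $k\to\infty$. ∎

*Proof of the upper bounds.* By Lemma 1, it suffices to dominate the output laws from a cube $Q$ of side $d^{-1/2}$ in the transmitter plane. Let $Q_\kappa$ be the $\kappa$-neighborhood of $Q$, which has volume $O(\kappa)$. By (F3), for $x\in Q$,

$$W_x\le c\kappa^{-d-2}\int_0^\kappa\!\!\int_{Q_\kappa}{\Pr}_{s,y}(Y\in\cdot)\,\mathrm dy\,\mathrm ds. \tag{12}$$

The right side has mass $O(\kappa^{-d})$. This proves the bound for arbitrary drifts.

Now let $b$ be incompressible, and let $x_0$ be the center of $Q$. Let $\mathcal E$ be the event that the molecule leaves $B(x_0,1)$ by time $1/4$. By (F4),

$${\Pr}_{0,x}(Y\in\cdot,\ \mathcal E^c)\le c\kappa^{-(d+1)/2}\int_{B(x_0,1)}{\Pr}_{1/4,y}(Y\in\cdot)\,\mathrm dy.$$

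Inequality (12) remains valid when both sides are restricted to $\mathcal E$, since the restricted probabilities solve the same equation locally. From $Q_\kappa$, the event $\mathcal E$ requires a Brownian displacement of at least $1/8$ when $\kappa$ is small. The restricted right side therefore has mass $O(\kappa^{-d}e^{-c/\kappa})$ for some $c>0$. Adding the two parts gives a dominating measure of mass $O(\kappa^{-(d+1)/2})$. ∎

All four theorems also hold when only smooth drifts are allowed. Mollification preserves the speed limit, steadiness and incompressibility. By Girsanov's theorem, the path laws on bounded time intervals converge in total variation, so the finite codes above remain reliable.

## VI. Conclusion and Future Work

### A. Summary and Conclusion

At large Péclet number, the best steady drift turns a FAP link into a nearly noiseless channel. Its alphabet size is asymptotically the number of balls of radius $(D/v)\log\mathrm{Pe}$ that can be packed on a minimal cut. For parallel planes in three dimensions, the exponential of the optimal capacity has the following growth:

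- order $\mathrm{Pe}$ for steady incompressible flows;
- $\mathrm{Pe}^{3/2-o(1)}$ for time-dependent incompressible flows;
- order $(\mathrm{Pe}/\log\mathrm{Pe})^2$ for arbitrary steady drifts.

### B. Potential Applications and Future Work

In the planar model, reshaping a steady carrier flow under a speed limit gains only a bounded number of nats. A larger gain requires confining forces or time-dependent actuation.

Our constructions are asymptotic and ignore the cost of producing the field. We have not determined the best constant in Theorem 3, or the optimal pre-log of time-dependent incompressible flows when $d=1$. Energy constraints and receivers that also record the arrival time are natural next questions.

## Appendix A: Proof of the Packing Lemma

It suffices to find $(1-O(\epsilon))\delta_dS\rho^{-d}$ curves.

*Step 1: A nearly maximal flow.* Push $K$ and $F$ into their interiors by a diffeomorphism that is $C^1$-close to the identity and equals it outside a bounded set. The images $K'$ and $F'$ satisfy $S(K',F')\ge(1-\epsilon)S$.

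Let $\mathcal U$ be the space of smooth functions that vanish on $F'$ and take a constant value $u(K')$ on $K'$. If $\nabla u$ has compact support, the coarea formula and Sard's theorem give

$$\int|\nabla u|\ge S(K',F')\,|u(K')|.$$

We claim that for a sufficiently large ball $B$,

$$\int_B|\nabla u|\ge(1-2\epsilon)S\,|u(K')|\qquad\text{for all }u\in\mathcal U. \tag{13}$$

If $F$ is unbounded, it contains a neighborhood of infinity, and (13) is immediate. Otherwise, let $\bar u$ be the mean of $u$ on $B$. Let $0\le\chi\le1$ be a smooth logarithmic cutoff, supported in $B$ and equal to 1 on $K\cup F$, with $\|\nabla\chi\|_{d+1}\to0$ as $B$ grows. The Hölder and Sobolev–Poincaré inequalities give

$$\int|u-\bar u|\,|\nabla\chi|\le c_d\|\nabla\chi\|_{d+1}\int_B|\nabla u|.$$

Applying the coarea bound to $\bar u+\chi(u-\bar u)$ proves (13).

By (13) and the Hahn–Banach theorem, there is a field $f$ supported in $\overline B$, with $|f|\le1$, such that

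$$-\int f\cdot\nabla u=(1-2\epsilon)S\,u(K'),\qquad u\in\mathcal U.$$

Mollify $f$ at a small scale. It is then smooth and compactly supported, and still satisfies $|f|\le1$. It is divergence-free near the closure of $(K\cup F)^c$. Testing with the mollified indicator of $K$ shows that its net flux out of $K$ is $(1-2\epsilon)S$.

*Step 2: Flow boxes.* Follow the trajectories of $f$ that leave $\partial K$ transversally, until they return to $K$ or enter the interior of $F$. These arcs are disjoint, and the flow preserves volume along them.

Arcs that never end carry zero flux, because they would otherwise sweep out infinite volume in a bounded set. Arcs that return tangentially carry zero flux by Sard's theorem. Arcs that return transversally carry at most the total inward flux through $\partial K$. Hence the arcs that enter the interior of $F$ carry flux at least $(1-2\epsilon)S$. Their starting points form an open subset of $\partial K$.

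We can therefore choose finitely many disjoint closed coordinate cubes $Q\subset\partial K$, of total flux at least $(1-3\epsilon)S$, with the following properties. The flow $\Psi(a,t)$ embeds $Q\times[0,t_Q]$ in the divergence-free region, and $\Psi(Q,t_Q)$ lies in the interior of $F$. The images for different cubes are disjoint compact sets, so we can treat them separately.

For $y\in\mathbb R^d$, let $|y|_{a,t}$ be the length of the component of $\partial_a\Psi(a,t)\,y$ orthogonal to $f$. This is a Euclidean norm. If $J(a)$ is the flux density in the coordinates on $Q$, conservation of flux shows that the volume density of this norm is

$$J(a)/|f(\Psi(a,t))|\ge J(a).$$

Take the cubes so small that $J(a)$ and $|\cdot|_{a,t}$ are within a factor $1+\epsilon$ of their values $J$ and $|\cdot|_t$ at the center of $Q$.

If $|\Psi(a,t)-\Psi(a',t')|\le2\rho$, then $|a-a'|+|t-t'|=O(\rho)$. Taylor's formula then gives

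$$|\Psi(a,t)-\Psi(a',t')|\ge|a-a'|_{a,t}-O(\rho^2).$$

It thus suffices to find $(1-O(\epsilon))\delta_dJ|Q|\rho^{-d}$ paths $a_i(t)$ in $Q$ that have speed $o(1)$ and are $2(1+\epsilon)^2\rho$-separated in $|\cdot|_t$ at every $t$. The curves $\Psi(a_i(t),t)$ then have all the required properties.

*Step 3: Repacking along the flow.* If $d=1$, equally spaced constant paths suffice. Let $d\ge2$. Divide $[0,t_Q]$ into finitely many intervals. On each, let $|\cdot|_t$ be within a factor $1+\epsilon$ of a fixed Euclidean norm of density at least $J$.

Tile $Q$, apart from a negligible margin, by cubes of side $M\rho$, which we call *rooms*. Here $M\ge1/\epsilon$ is a large constant. For each interval, choose a *pattern* of $n$ points in a room. In the norm of that interval, these points are at distance at least $2(1+\epsilon)^4\rho$ from each other and from the walls. For large $M$, one value

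$$n\ge(1-O(\epsilon))\delta_dJM^d$$

works for all intervals. Group the rooms in rows of $M$. Leave the first room of each row empty, and fill the others with the first pattern.

It remains to change the pattern near the common endpoint $t^*$ of two intervals. Both patterns are $2(1+\epsilon)^3\rho$-separated in $|\cdot|_{t^*}$, also from the walls. We work with this norm and its inner product.

Fix a direction. A point that is extreme in this direction among the points of its room can slide along it to the wall. Its distances to the other points of the room only increase. It also stays far enough from the resting points of other rooms, because they are far from their own walls. Repeating this empties the room. The same moves in reverse fill an empty room with any pattern.

The walls of a row form a connected set because $d\ge2$. We can therefore take points one at a time from an old room, move them along the walls, and insert them into the empty room in the new pattern. The old room is then empty, and we repeat until the whole row is converted.

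All rows make identical moves simultaneously. The moving points then differ by vectors of the room lattice, so they are sufficiently separated when $M$ is large. The total distance traveled in one row is $O(\rho)$. At speed $\sqrt\rho$, the conversion takes time $O(\sqrt\rho)$, during which the norm changes by a factor $1+o(1)$. This gives the required paths. ∎

## Appendix B: Proof of the Mean-Value Inequality

Take $x_0=0$ and $\phi\not\equiv0$, and write $B_s=B(0,s)$. Let $x^*$ maximize $(1-|x|)^{d+1}\phi(x)$, and put $R=(1-|x^*|)/2$. Then $\phi\le2^{d+1}\phi(x^*)$ on $B(x^*,R)$.

The function $\phi(x^*+Ry)/\phi(x^*)$ solves an equation of the same type, with the same $\kappa$ and drift $Rb$. It therefore suffices to prove that

$$0\le\phi\le2^{d+1}\text{ on }B_1,\quad\phi(0)=1\qquad\Longrightarrow\qquad\int_{B_1}\phi\ge\theta\kappa^{d/2}$$

for some $\theta=\theta(d)>0$. Suppose this fails for a small $\theta$.

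Let $\mathcal R$ be the set of $s\in(1/2,1)$ with $\int_{\partial B_s}\phi\le4\theta\kappa^{d/2}$. Then $|\mathcal R|\ge1/4$. Choose radii $1=\rho_0>\rho_1>\dots>1/2$ such that $\mathcal R_n=\mathcal R\cap(\rho_{n+1},\rho_n)$ has measure $2^{-n-3}$. Put

$$f_n=\big(\phi-\tfrac12+2^{-n-2}\big)_+,\qquad E_n=\int_{B_{\rho_n}}|\nabla f_n|^2.$$

For $\mathcal R'\subset\mathcal R_n$ of positive measure, let $\chi$ be the radial cutoff with $\chi(0)=1$ and derivative $-1_{\mathcal R'}/|\mathcal R'|$. Test the equation with $\chi^2f$, where $f=f_{n+1}$. Incompressibility gives

$$\int\chi^2|\nabla f|^2\le4\int f^2|\nabla\chi|^2+\frac2\kappa\int f^2|\nabla\chi|.$$

Hence

$$E_{n+1}\le\frac6{\kappa|\mathcal R'|}\,\sup_{s\in\mathcal R'}\int_{\partial B_s}f_{n+1}^2. \tag{14}$$

Taking $n=0$ and $\mathcal R'=\mathcal R_0$, and using $f_1^2\le2^{d+1}\phi$, we get $E_1\le c\theta\kappa^{d/2-1}$.

For $n\ge1$, let $\mathcal R'$ consist of those $s\in\mathcal R_n$ for which $\int_{\partial B_s}|\nabla f_n|^2\le A_n:=2^{n+4}E_n$. Then $|\mathcal R'|\ge2^{-n-4}$. On each such sphere, the set $\{f_n>0\}$ has area at most $16\theta\kappa^{d/2}$, which is less than half the sphere.

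For a function vanishing on at least half the sphere, the Faber–Krahn inequality reads

$$\int f^2\le c\,|\{f\ne0\}|^{2/d}\int|\nabla f|^2.$$

Apply it to $f_n$, then use Chebyshev's inequality, and then apply it to $f_{n+1}$. On the sphere, this gives in turn

$$\int f_n^2\le c\kappa A_n,\qquad|\{f_{n+1}>0\}|\le c4^n\kappa A_n,\qquad\int f_{n+1}^2\le c(4^n\kappa A_n)^{2/d}A_n.$$

Put $y_n=\kappa^{1-d/2}E_n$. By (14),

$$y_{n+1}\le c^ny_n^{1+2/d},\qquad y_1\le c\theta,$$

where $c>1$ depends only on $d$. For small $\theta$, induction gives $y_n\le c^{-d(n-1)/2}y_1\to0$.

Thus $(\phi-\frac12)_+$ is constant on $B_{1/2}$. Since $\phi(0)=1$, we have $\phi=1$ there. For small $\theta$, this contradicts $\int_{B_1}\phi<\theta$. ∎
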